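# Does Inferring Imply Learning? When Steel's Conjecture Holds Tree by Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Steel's conjecture is commonly read as a principle: if someone who knows a latent tree model can infer its hidden states, then the tree can be learned from $O(\log n)$ samples. It has been proved for classes of trees whose edges are all short. We decide whether it holds for individual trees. 1) With two states and symmetric flip rates, it holds. 2) With two states and sufficiently asymmetric flip rates, it fails. We construct a tree whose hidden states are all inferable and whose topology needs $n^{\Omega(1)}$ samples, even when the learner knows the weighted tree up to the names of its leaves. 3) With $q$ states and an unknown channel on every edge, it holds whenever inference survives extra class-independent noise of constant rate $s$ at every hidden vertex. A polynomial-time algorithm then uses $s^{-O(q)}\log n$ samples, and a polynomial dependence on $1/s$ is necessary. The positive results rest on the increasing-to-balancing idea from learning with noisy labels, which lets us turn unknown class-dependent errors into class-independent noise.

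## 1 Introduction

A latent tree model poses two problems. *Inference* estimates a hidden state from one sample of the $n$ leaves, given the model. *Learning* recovers the tree from many samples. Mossel, Roch and Sly [7] summarize Steel's conjecture [2] as saying that "when we can accurately estimate the states of vertices deep inside a known tree, then it is also possible to accurately reconstruct the topology of an unknown tree with very short sequence lengths."

Existing theorems replace this premise with a stronger one: all edges share a rate matrix, and every edge is shorter than a threshold. We ask whether the premise itself is enough. Three observations lead to the answer.

**Observation I: A reconstructed hidden state is a noisy label.** A bottom-up learner replaces each hidden variable by an estimate. The error rates of this estimate depend on the true class, and there is no ground truth against which to measure them. Liu and Wang [1] study the same situation in classification.

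**Observation II: Under unbalanced noise, mis-specification can compound.** Inference may use exact parameters, while a learner has only estimates. With asymmetric flip rates, the resulting loss can grow by a constant factor at every level of the tree (Lemma 4).

**Observation III: Increasing the errors can balance them.** Liu and Wang add noise to the cleaner class until the rates match, after which the rates need not be known. We extend this to arbitrary channels (Lemma 5). All of a learner's errors can then be charged to a single class-independent noise rate.

Our contributions are as follows.

- We refute the tree-by-tree principle in a reversible two-state model with a known rate matrix (Theorem 3).
- We prove it for general Markov models that tolerate extra class-independent noise (Theorem 6). The topology is arbitrary, and the channels may be unknown, non-reversible and different on every edge.
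- We show that this tolerance is automatic for symmetric two-state noise, so there the principle holds as stated (Theorem 7).

Proofs not given in the main text are in the Appendix.

### 1.1 Related work

Polynomially many samples suffice for all trees with bounded edge lengths [10]. For the symmetric two-state model with all edges below the Kesten–Stigum length, logarithmic bounds appear in [3, 4, 5, 9]. Roch [6] treats reversible models with discretized lengths. On balanced trees, [8] removes discretization using $O(\log^2n)$ samples, and [7] goes past the Kesten–Stigum length for Potts models with many states. The polynomial lower bounds of [3, 7] use trees on which inference is impossible. To our knowledge, Theorem 3 is the first polynomial lower bound for trees with bounded edge lengths on which inference is possible everywhere.

For inference, [11] analyzes symmetric noise on general trees. Asymmetric channels can beat the Kesten–Stigum bound [12], although not when the leaves are very noisy [13]. Our counterexample lies on the boundary between these two behaviors, and it uses the small-signal moment expansion of [14, 15]. Inference with inexact parameters, quantized messages and corrupted leaves is studied in [16], [17] and [18], respectively.

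From [1] we take noise balancing, which has a precursor in [19], and the use of three noisy labels in place of ground truth (see also [20]). Our distance is the log-determinant distance [21] in its rectangular form [22]. Comparing several distance estimates to detect colliding subtrees comes from [4].

## 2 Preliminaries

Let $T$ be an unrooted tree with $n\ge4$ labeled leaves whose internal vertices have degree three. Let $(X_v)$ be a Markov random field on $T$ with states in $[q]$ and marginals $\pi_v(x)\ge\rho>0$.

**Distances.** For finite random variables $A,B$, let $N(A,B)$ be the matrix with entries $\mathbb P(a,b)/\sqrt{\mathbb P(a)\mathbb P(b)}$, indexed by the values of positive probability. Let $1=\sigma_1\ge\sigma_2\ge\cdots$ be its singular values, padded with zeros. Define
$$\sigma(A,B)=\sigma_q,\qquad D(A,B)=-\log(\sigma_1\cdots\sigma_q).$$
If $A-X-B$ is a Markov chain, then $N(A,B)=N(A,X)N(X,B)$. Hence post-processing cannot increase $\sigma$. If $X$ takes $q$ values, multiplicativity of determinants also gives
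$$D(A,B)=D(A,X)+D(X,B).\tag{1}$$
So $d(u,v):=D(X_u,X_v)$ adds along paths. We assume that every edge has length in $[f,g]$, where $0<f\le1$ and $g$ is any finite constant.

**Learning problem.** The learner sees $k$ independent samples of the leaf states and must output the leaf-labeled topology $T$. Counting trees shows that $k=\Omega(\log n)$ is needed in general.

**Inference problem.** Root $T$ at an edge. An internal vertex $v$ then has children $v_1,v_2$, reached through transition matrices $M_1,M_2$. Fix $s\in[0,1/2]$. For each internal $v$, fix a distribution $r_v$ on the configurations of the leaves below $v$. Define channels by $\Lambda_v=I$ at the leaves and
$$\Lambda_v(x,\cdot)=(1-s)\,(M_1\Lambda_{v_1})(x,\cdot)\otimes(M_2\Lambda_{v_2})(x,\cdot)+s\,r_v.\tag{2}$$
In words, with probability $s$ the observations below $v$ are overwritten by noise that does not depend on the state.

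**Definition 1 (Inferability).** The model is *$(s,\gamma)$-inferable* if, for some root edge, $\sigma(\Lambda_v)\ge\gamma$ for every vertex $v$ and every choice of the distributions $r$. The input to $\Lambda_v$ has law $\pi_v$.

The case $s=0$ is ordinary inference at every vertex. The tree-by-tree principle asserts that $(0,\gamma)$-inferable models can be learned from $O(\log n)$ samples.

**Two-state models.** Here every vertex has $\mathbb P(X_v=1)=p$. An edge of *correlation* $\theta\in(0,1)$ copies the state with probability $\theta$ and otherwise redraws it. Its length is $-\log\theta$. Its flip rates, $(1-\theta)p$ and $(1-\theta)(1-p)$, are balanced exactly when $p=1/2$.

Let $\psi$ be a function of the state with mean zero and variance one. Then $\psi^2=1+\kappa\psi$, where $\kappa^2=(1-2p)^2/(p(1-p))$. An observation $Y$ has posterior mean $U=\mathbb E[\psi(X)\mid Y]$ and *information* $\mathbb EU^2=\sigma(X,Y)^2$. Its likelihood is $\mathbb P(y\mid x)=\mathbb P(y)(1+U(y)\psi(x))$.

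Take two conditionally independent observations with posterior means $a$ and $b$. Multiplying likelihoods shows that their joint law has density $1+ab$ against the product of their marginals. Their joint posterior mean is
$$\frac{a+b+\kappa ab}{1+ab}.\tag{3}$$

**Notations.** Channels are row-stochastic matrices. We write $W\succeq\Lambda$ if $W\Gamma=\Lambda$ for some channel $\Gamma$. The norm $\|\cdot\|$ is the sum of the absolute values of all entries. We use two elementary facts.

**Lemma 2.** *Let $\Lambda$ be a channel on $[q]$ whose input law is at least $\rho$ everywhere.*

*(a) If $\sigma(\Lambda)\ge\gamma$, there is a matrix $H$ with $\Lambda H=I$ whose rows have Euclidean norm at most $\rho^{-1/2}\gamma^{-2}$.*

*(b) If a channel $\Lambda'$ satisfies $\Lambda'\ge(1-t)\Lambda$ entrywise, then $\sigma(\Lambda')^2\ge\sigma(\Lambda)^2-4t/\rho$.*

## 3 Unbalanced noise rates separate inference from learning

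**Theorem 3.** *Fix $p$ with $0<p(1-p)<1/6$. There are $f,g,\gamma,c>0$ such that the following holds for every sufficiently large power of two $n$. Some two-state model on $n$ leaves, with lengths in $[f,g]$, is $(0,\gamma)$-inferable, yet every estimator that uses at most $n^c$ samples fails with probability more than $1/2$ under some relabeling of its leaves.*

The model consists of four complete binary trees, called *blocks*, joined by a quartet. A *cherry* is a pair of sibling leaves, and the parents of the cherries form level $0$. The two edges of each cherry have correlations $a+\delta$ and $a-\delta$. The cherry's *orientation* says which leaf gets which. All edges between levels $j$ and $j+1$ have correlation $\theta_j$.

An observer who knows the model knows every orientation. We compare this observer with a *partly informed* one. For the latter, the orientations are independent and uniform, and each is disclosed independently with probability $1/2$. Let $\chi_j$ be the partly informed observer's information about a level-$j$ vertex from the leaves below it. The assumption on $p$ says that $\alpha:=\kappa^2-2$ is positive.

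**Lemma 4.** *Let $x>0$ be small enough in terms of $p$, and put $\lambda=1+\alpha x/16$. For every $0<\delta\le\sqrt x/10$, one can choose $a\in[0.6\sqrt x,\,0.8\sqrt x]$ and $\theta_j^2\in[0.4,0.6]$ so that:*

1. *With known orientations, the information is exactly $x$ at every level.*
2. *$x-\chi_0\ge c\delta^2$, where $c>0$ depends only on $p$.*
3. *If $\chi_j\ge x/2$, then $x-\chi_{j+1}\ge\lambda(x-\chi_j)$. Otherwise $\chi_{j+1}\le\chi_j/\lambda$.*

The informed observer is thus held at an unstable equilibrium. A learner with fewer than about $1/\delta$ samples does no better than the partly informed observer, whose information decays geometrically after $O(\log(1/\delta))$ levels.

## 4 Balancing the errors restores the implication

A positive result must leave room for the learner's errors, which are unknown and depend on the class. The next lemma shows that it is enough to leave room for class-independent noise.

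**Lemma 5 (Increasing-to-balancing).** *Let $W$ and $\Lambda$ be channels with the same alphabets, and let the input law be at least $\rho$ everywhere. If $\sigma(\Lambda)\ge\gamma$ and $\|\Lambda-W\|\le s\sqrt\rho\,\gamma^2/2$, then there is a distribution $r$ with*
$$W\succeq(1-s)\Lambda+s\,\mathbf 1r .$$

**Proof.** Put $\Delta=\Lambda-W$ and $B=\rho^{-1/2}\gamma^{-2}$. We may assume $\Delta\ne0$. Take $H$ from Lemma 2(a). Then $WH=I-\Delta H$, and $\Delta H$ has operator norm at most $B\|\Delta\|\le1/2$. So $H'=H(I-\Delta H)^{-1}$ satisfies $WH'=I$ and has entries of absolute value at most $2B$. Define
$$r(y)=\frac{\sum_x|\Delta(x,y)|}{\|\Delta\|},\qquad \Gamma=(1-s)(I+H'\Delta)+s\,\mathbf 1r.$$
The rows of $\Gamma$ sum to one because $\Delta\mathbf 1=0$. Its entries are nonnegative because $|(H'\Delta)(y',y)|\le2B\|\Delta\|\,r(y)\le s\,r(y)$. Finally, $W\Gamma=(1-s)\Lambda+s\mathbf 1r$. ∎

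The identity is exact, so no remainder accumulates over the levels of the tree. The balancing noise is added only in the analysis, and the learner never has to find it.

**Theorem 6.** *There is a deterministic algorithm that, given $q,\rho,f,g,\gamma$ and $s>0$, recovers the topology of every $(s,\gamma)$-inferable model with probability at least $1-\xi$ from*
$$k\ge C\,s^{-C_0q}\log(n/\xi)$$
*samples. Here $C_0$ is an absolute constant and $C=C(q,\rho,f,g,\gamma)$. For fixed $q,\rho,f,g,\gamma$, the running time is polynomial in $n$ and $k$.*

Some power of $1/s$ is unavoidable. By Lemma 2(b) with $t=ns$, every $(0,\gamma)$-inferable model is $(s,\gamma/2)$-inferable for $s=\rho\gamma^2/(8n)$. For this $s$, the models of Theorem 3 need $s^{-\Omega(1)}$ samples.

### 4.1 When does inference leave room for more noise?

It always does when the two flip rates are balanced.

**Theorem 7.** *Consider a $(0,\gamma)$-inferable two-state model with $p=1/2$, and put $c=\gamma^2e^{-2g}/2$. The model is $\big(c^2\gamma^2/48,\ \gamma\sqrt{c/2}\big)$-inferable. Hence its topology can be learned in polynomial time from $O_{f,g,\gamma}(\log n)$ samples.*

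Any number of edges may exceed the Kesten–Stigum length here, provided the hidden states remain inferable.

## 5 Identifying the tree without ground truth states

We now describe the algorithm of Theorem 6. With $c_1>0$ small in terms of $q,\rho,f,g,\gamma$, set
$$G=g+q\log\tfrac1\gamma+1,\qquad J=\lceil 10G/f\rceil,\qquad R=(J+13)G,$$
$$\zeta=c_1s,\qquad m=\lceil(3/\zeta)^q\rceil,\qquad \tau=\zeta/m^2.$$

### 5.1 Agreements among noisy labels

A *proxy* $A$ carries a sequence $S_A\in[m]^k$, which holds one noisy label per sample for some vertex. A leaf proxy carries the observed states of its leaf. Every other proxy is built from two child proxies and records an estimated *arm* $\hat h(a)$ for each child $a$. By convention, a leaf proxy is its own only child, with arm $0$.

We measure agreement by $\hat D(A,B)$, the minimum of $R$ and the value of $D$ on the empirical law of $(S_A,S_B)$.

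**Definition 8 (Agreement test).** The *offsets* of a pair $(A,B)$ are the numbers
$$\hat D(a,b)-\hat h(a)-\hat h(b),$$
where $a$ is a child of $A$ and $b$ is a child of $B$. The pair is *consistent* if its offsets are at least $f/2$ and differ from one another by at most $f$. It *passes* if both of the following hold:

- Its offsets are at most $9G$.
- The pairs $(A',B)$ and $(A,B')$ are consistent for all descendants $A'$ of $A$ and $B'$ of $B$ that lie $0,\dots,J$ generations down.

Let $\hat d(A,B)$ be the largest offset over the child pairs $(a,b)$ that pass, or $\infty$ if none does. If $A$ and $B$ are the same leaf, set $\hat d(A,B)=0$.

### 5.2 Our solution: Coarsen-and-Link

A *link* is an ordered pair of proxies, and a *unit* is a link or a single leaf proxy.

**Merging.** To merge units $U,U'$ built from disjoint sets of leaves, we first require:

- **(M1)** Every pair $a\in U$, $b\in U'$ passes.
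- **(M2)** $\hat D\le R-1$ on all pairs of distinct members of $U\cup U'$.
- **(M3)** If $U=(a_1,a_2)$ and $U'=(b_1,b_2)$, then $\hat D(a_1,a_2)+\hat D(b_1,b_2)\le\hat D(a_1,b_1)+\hat D(a_2,b_2)-f$.

If $U$ is a leaf proxy, let $A=U$. If $U=(a_1,a_2)$, we use the first member $b$ of $U'$ as a third label and build a proxy $A$ with children $a_1,a_2$:

- **Step 1.** Set $\hat h(a_1)=\frac12\big(\hat D(a_1,a_2)+\hat D(a_1,b)-\hat D(a_2,b)\big)$, and define $\hat h(a_2)$ symmetrically. Reject the merge if either exceeds $G-\frac12$.
- **Step 2.** Call a value $y$ of $(S_{a_1},S_{a_2})$ *frequent* if its frequency is at least $\tau$. Let $\hat w_y$ be the empirical law of $S_b$ given $y$. Greedily, in a fixed order, choose a maximal set of frequent *centers* whose laws $\hat w_y$ are pairwise more than $3\zeta$ apart. Reject if there are more than $m$ centers.
- **Step 3.** Let $K$ send each frequent $y$ to the index of its nearest center, with ties going to the smaller index. Let it send every other $y$ to $1$. Set $S_A=K(S_{a_1},S_{a_2})$.

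Build $A'$ from $U'$ in the same way. The result is the link $(A,A')$. Its *name* is the ordered pair of the names of $U$ and $U'$, where a leaf is named by its label.

**Algorithm.** Start with a store containing the leaf proxies, and repeat the following for $n$ rounds.

1. Try to merge every ordered pair of stored units.
2. Sort the resulting links by decreasing number of leaves, and then by name.
3. Keep a link unless its two proxies match those of a link already kept in this round, in either order. Two proxies *match* if $\hat d<f/2$. Abort if more than $2n^2$ links are kept.
4. Replace the store by the leaf proxies and the kept links.

Finally, choose one proxy from each matching class in the store. Output their minimum spanning tree under $\min(\hat d,2G)$.

All rounds use the same samples. This is safe because the link kept for a pair of vertices depends only on the leaves behind those vertices and treats the samples symmetrically (Lemma 9).

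## 6 Concluding Remarks

Inferability of the hidden states does not by itself make a latent tree learnable from few samples. It does when two-state noise is balanced, and for general channels it does when inference tolerates extra balanced noise.

Theorem 3 uses long pendant edges, so it does not contradict the versions of Steel's conjecture that bound every edge by a threshold. We have not matched the exponents of $1/s$ in the upper and lower bounds, and we have not decided the two-state range $1/6\le p(1-p)<1/4$. For $q>2$, Definition 1 asks that every function of the state be partly inferable. Models in which only some functions survive are not covered.

## Appendix A: Omitted Proofs

### A.1 Proof for Lemma 2

Let $X\sim\pi$ be the input, let $Y$ be the output, and put $N=N(X,Y)$.

(a) Take $H=\operatorname{diag}(\mathbb P_Y)^{-1/2}N^\top(NN^\top)^{-1}\operatorname{diag}(\pi)^{1/2}$, with zero rows for impossible outputs. Then $\Lambda H=I$. Row $y$ of $\operatorname{diag}(\mathbb P_Y)^{-1/2}N^\top$ is $\big(\mathbb P(x\mid y)/\sqrt{\pi(x)}\big)_x$, which has norm at most $\rho^{-1/2}$. The remaining two factors have operator norms at most $\gamma^{-2}$ and $1$.

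(b) We have
$$\sigma(\Lambda)^2=\min_{\mathbb E\psi^2=1}\ \max_\phi\ \mathbb E\big[2\phi(Y)\psi(X)-\phi(Y)^2\big].$$
For each $\psi$, the maximizer is $\phi=\mathbb E[\psi\mid Y]$, and $|\phi|,|\psi|\le\rho^{-1/2}$. We may assume $t\le1$ and write $\Lambda'=(1-t)\Lambda+t\Lambda''$ for a channel $\Lambda''$. Under $\Lambda'$, the same $\phi$ achieves at least $(1-t)\sigma(\Lambda)^2-3t/\rho$. ∎

### A.2 Proof for Lemma 4

All implied constants depend only on $p$. Let $\nu_j$ and $\mu_j$ be the laws of the level-$j$ posterior mean for the informed and the partly informed observer. By symmetry, $\nu_j$ does not depend on the orientations. Both laws have mean zero. The second observer sees less, so $\mu_j(\phi)\le\nu_j(\phi)$ for every convex $\phi$.

**The moment recursion.** By (3), one level with correlation $\theta$ sends a law $\mu$ to a law $\mu'$ with
$$\mu'(u^i)=\iint F_i(\theta u,\theta v)\,d\mu(u)\,d\mu(v),\qquad F_i(y,z)=\frac{(y+z+\kappa yz)^i}{(1+yz)^{i-1}}.$$
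The two values of $\psi$ have product $-1$, so $1+\theta^2uv\ge0.4$ when $\theta^2\le0.6$. Thus $F_i$ is smooth on the relevant compact square.

For $i\in\{2,4\}$, apply Taylor's formula in each variable. This writes $F_i$ as $y^i+z^i+y^2z^2R_i(y,z)$ plus terms that are linear in one of the variables. The function $R_i$ is smooth and symmetric, and expanding $F_2$ gives $R_2(0,0)=\kappa^2-2=\alpha$. The linear terms integrate to zero. Hence
$$\mu'(u^i)=2\theta^i\mu(u^i)+(\mu\otimes\mu)(E_i),\qquad E_i=\theta^4u^2v^2R_i(\theta u,\theta v).\tag{4}$$
Smoothness gives
$$E_2=\theta^4u^2v^2\big(\alpha+O(|u|+|v|)\big),\qquad \partial_u^2E_2=\theta^4v^2\big(2\alpha+O(|u|+|v|)\big),$$
$$E_4=O(u^2v^2),\qquad \partial_u^2E_4=O(v^2).$$

**Level 0.** The same expansion shows that a cherry with known orientation has information $2a^2+2\delta^2+O(a^4)$. By continuity, this equals $x$ for some $a\in[0.6\sqrt x,0.8\sqrt x]$. Both $\nu_0$ and $\mu_0$ are supported on $|u|=O(\sqrt x)$.

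Under either orientation, the leaf pair $(y_1,y_2)$ has density $1+(a^2-\delta^2)\psi(y_1)\psi(y_2)$ against the product of its marginals. So when the orientation is undisclosed, the posterior mean is the average of the two informed ones. By (3), those two differ by
$$\frac{2\delta\,(\psi(y_1)-\psi(y_2))}{1+(a^2-\delta^2)\psi(y_1)\psi(y_2)}.$$
With constant probability the orientation is undisclosed and $y_1\ne y_2$. This proves item 2.

**The informed observer.** Let $C_1$ be a large constant, chosen before $x$. Suppose that $\nu_j(u^2)=x$ and $\nu_j(u^4)\le C_1x^2$, as holds for $j=0$. Then $\mu_j(|u|^3)\le\nu_j(|u|^3)=O(x^{3/2})$. For either law, with second moment $\chi\le x$, (4) gives
$$\chi'=\chi\big(2\theta^2+\alpha\theta^4\chi+O(x^{3/2})\big).\tag{5}$$
For $\nu_j$, this is below $x$ at $\theta^2=0.4$ and above $x$ at $\theta^2=0.6$. Choose $\theta_j$ to make it equal to $x$. Then
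$$2\theta_j^2=1-\alpha x/4+O(x^{3/2}),\qquad\theta_j^4=1/4+O(x).\tag{6}$$
Also, (4) gives $\nu_{j+1}(u^4)\le0.72\,C_1x^2+O(x^2)$, with an implied constant independent of $C_1$. This is at most $C_1x^2$, so item 1 follows by induction.

**The gap.** Let $w(t)=(\nu_j-\mu_j)\big((u-t)_+\big)\ge0$. The two laws have the same mean, so $(\nu_j-\mu_j)(\phi)=\int\phi''w$ for smooth $\phi$. Put
$$P_j=\int w=\frac{x-\chi_j}{2},\qquad Q_j=\int t^2w=\frac{(\nu_j-\mu_j)(u^4)}{12}.$$
We show by induction that $Q_j\le C_1xP_j$. For $j=0$, this follows from the bound on the supports.

Assume it for $j$. Cauchy–Schwarz gives $\int|t|w=O(\sqrt x)P_j$. Since $E_i$ is symmetric,
$$(\nu_j\otimes\nu_j-\mu_j\otimes\mu_j)(E_i)=\iint\partial_u^2E_i(t,v)\,w(t)\,dt\,d(\nu_j+\mu_j)(v).$$
Together with (4) and (6), this gives
$$P_{j+1}=P_j\big(2\theta_j^2+\alpha\theta_j^4(x+\chi_j)+O(x^{3/2})\big)=P_j\big(1+\alpha\chi_j/4+O(x^{3/2})\big).\tag{7}$$
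It also gives $Q_{j+1}\le0.72\,Q_j+O(x)P_j$, with an implied constant independent of $C_1$. Hence $Q_{j+1}\le0.9\,C_1xP_j\le C_1xP_{j+1}$ for large $C_1$ and small $x$.

If $\chi_j\ge x/2$, the factor in (7) is at least $\lambda$. If $\chi_j<x/2$, then (5) and (6) give
$$\chi_{j+1}\le\chi_j\big(1-\alpha x/8+O(x^{3/2})\big)\le\chi_j/\lambda.$$
This proves item 3. ∎

### A.3 Proof for Theorem 3

Fix $x\le1/4$ as in Lemma 4. Let each block have its root at level $h$, so that $n=2^{h+3}$, and set $\delta=\lambda^{-h/6}$. Give the five quartet edges correlation $1/2$. All lengths then lie in a fixed interval $[f,g]$. Rooted at the middle edge, the model is $(0,\sqrt x/2)$-inferable.

If $\chi_j\ge x/2$ for all $j\le h/2$, then Lemma 4 gives $x\ge c\delta^2\lambda^{h/2}=c\lambda^{h/6}$. This is false for large $h$. So $\chi_j<x/2$ for some $j\le h/2$, and therefore
$$\chi_h\le\lambda^{-h/2}=\delta^3.$$

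Choose one of the three pairings of the blocks uniformly, and choose all orientations independently and uniformly. Every outcome is a relabeling of one weighted tree. Let $k\le c'/\delta$ for a small constant $c'$.

Consider one block. Let $Z_i$ and $Y_i$ be its root state and its leaf states in sample $i$. Let $\mathcal F_i$ consist of all its states, hidden and observed, in the other samples. Since $Z_i$ is independent of $\mathcal F_i$, the chain rule for mutual information gives
$$I(Z_{1:k};Y_{1:k})\le\sum_iI(Z_i;Y_i\mid\mathcal F_i).$$

Given $\mathcal F_i$, the orientations are independent, because the likelihood factors over the cherries. The transition probabilities on pendant edges are bounded below. Each sample therefore changes the log-odds of an orientation by $O(\delta)$. For small $c'$, every posterior probability lies in $[1/4,3/4]$.

An orientation with such a law can be generated by tossing a fair coin, drawing it uniformly on heads, and drawing it with a suitable bias on tails. Disclose every coin, and disclose the orientation on tails. This can only increase the information about $Z_i$.

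Both orientations yield the law $\nu_0$, so each cherry now yields exactly $\mu_0$, whatever the bias. The root therefore yields $\mu_h$. Mutual information is at most the $\chi^2$-divergence from the product law, which here equals $\mathbb EU^2$. We conclude that
$$I(Z_{1:k};Y_{1:k})\le k\chi_h\le\delta^2.$$

Given their root sequences, the four blocks are independent. Apply Pinsker's inequality to each in turn. Under every pairing, the data are within total variation $4\delta$ of the product of the four block marginals. That product does not depend on the pairing. Any estimator thus succeeds with average probability at most $1/3+4\delta<1/2$. Finally, $c'/\delta=n^{\Omega(1)}$. ∎

### A.4 Proof for Theorem 6

Constants in this section depend only on $q,\rho,f,g,\gamma$. Put $\varepsilon=f/16$ and $\eta=c_2\tau^2$, where $c_2$ is small. We first analyze a run of the algorithm that is helped by an oracle. We then show that the real run coincides with it.

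**The oracle run.** A *clade* is a component of $T$ minus an edge. Its *top* is the endpoint of that edge inside it. Every proxy $A$ will have a clade $\mathcal C(A)$ with top $v(A)$. For a leaf proxy, this is the leaf itself. Two proxies *face* each other if their clades are disjoint.

Call $(U,U')$ *proper* if all its members face one another and, when both units are links, the quartet on their tops has split $U\,|\,U'$. The oracle run differs from the algorithm in two ways. It tries to merge only proper pairs, and it matches two proxies exactly when their tops are equal.

When it builds $A$ from $a_1,a_2$ with third label $b$, let $v(A)$ be the median of the three tops. Let $\mathcal C(A)$ be the clade with that top which excludes $v(b)$. The clades of $a_1$ and $a_2$ lie in the two different branches of $\mathcal C(A)$ at $v(A)$. The two proxies of the new link face each other.

The *location* of a link is the unordered pair of its tops. It determines the link's two clades.

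**Locality.** The content of location $L$ after round $t$ is a function of the leaf data in its two clades. Moreover, permuting the samples permutes its sequences and changes nothing else. Both claims follow by induction on $t$:

- The tree determines which pairs of units are proper and lead to $L$, and these units lie inside the two clades of $L$.
- A merge uses only empirical laws of those units and their descendants.
- The competition at $L$ uses only the candidates' names.

For a map $K:[m]^2\to[m]$, let $S^{t,L,K}$ be the result of applying $K$ to the link at $L$ after round $t$. Let it be constant if there is no such link. We say that this sequence *belongs to* every clade that contains both clades of $L$. An observed leaf sequence belongs to its one-vertex clade. The sequence of every proxy $A$ is one of the sequences belonging to $\mathcal C(A)$.

The *empirical channel* of a sequence that belongs to a clade with top $v$ is its empirical conditional law given the $k$ states of $X_v$. Rows for absent states are taken to be uniform.

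**Lemma 9.** *With probability at least $1-\xi$, the following holds simultaneously for every choice of*

- *$0\le j\le3$ disjoint clades $\mathcal C_i$ with tops $v_i$,*
- *sequences $S_i$ belonging to them, with empirical channels $V_i$, and*
- *a vertex $u$ outside $\bigcup_i(\mathcal C_i\setminus\{v_i\})$.*

*The empirical law of $(X_u,S_1,\dots,S_j)$ is within $\eta$ of the ideal law, which draws $X$ from the model and passes each $X_{v_i}$ independently through $V_i$.*

**Proof.** Fix one choice. Condition on all states outside $\bigcup_i(\mathcal C_i\setminus\{v_i\})$. By locality and the Markov property, the $S_i$ are independent. The law of $S_i$ is invariant under permutations of the samples that preserve the sequence $X_{v_i}$. So, given $V_i$ as well, $S_i$ is arranged uniformly at random within each class $\{X_{v_i}=x\}$.

Reveal $S_1,\dots,S_j$ in order. The samples with given values of $(X_u,X_{v_1},\dots,X_{v_j},S_1,\dots,S_{i-1})$ form a subset of one class $\{X_{v_i}=x\}$. The count of a symbol $y$ of $S_i$ in this subset is hypergeometric, with mean $V_i(x,y)$ times the size of the subset.

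Hoeffding's inequality [23] says that a binomial or hypergeometric count from at most $k$ draws deviates from its mean by more than $zk$ with probability at most $2e^{-2z^2k}$. Apply it with $z=\eta/(4q^4m^3)$ to these counts and to the counts of $(X_u,X_{v_1},\dots,X_{v_j})$. The errors sum to at most $\eta$.

There are at most $n^{O(1)}m^{3m^2}$ choices. A union bound therefore succeeds when $k\ge Cs^{-C_0q}\log(n/\xi)$. ∎

We assume this event from now on. In particular, every state has frequency at least $\rho/2\ge\tau$ at every vertex.

Let $V_A$ be the empirical channel of a proxy $A$. Let $e(A)\ge0$ be the value of $D$ between its input, with law $\pi_{v(A)}$, and its output. Write $d(A,B)=d(v(A),v(B))$. For a child $a$ of $A$, the *true arm* is $h(a)=e(a)+d(a,A)$.

**Lemma 10.** *The following hold in the oracle run.*

*(a) If $A$ and $B$ face each other, then $\hat D(A,B)$ is within $\varepsilon$ of $\min\{R,\ e(A)+d(A,B)+e(B)\}$.*

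*(b) Every computed arm is within $3\varepsilon/2$ of the true arm. For accepted merges, the true arms are at most $G$.*

*(c) Step 2 never rejects. Suppose that $A$ has children $a_1,a_2$, and let $W$ be the ideal channel from $X_{v(A)}$ to $(S_{a_1},S_{a_2})$. Then $\|V_A\Gamma-W\|=O(\zeta)$ for some channel $\Gamma$.*

**Proof.** (a) Every symbol that occurs in a proxy has frequency at least $\tau$, because centers are frequent. So the empirical and ideal laws use the same symbols, and their marginals are at least $\tau/2$. Their matrices $N$ then differ by $O(\eta/\tau^2)$ in $\|\cdot\|$, and hence in operator norm. Singular values are 1-Lipschitz and lie in $[0,1]$. Thus $\min(R,D)$ changes by $O(qe^R\eta/\tau^2)\le\varepsilon$. The ideal value of $D$ is given by (1).

(b) By (M2), the three ideal distances in Step 1 are below $R$. The claim follows from (a) and the threshold $G-\frac12$.

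(c) Under the ideal law, let $p_y$ and $w_y$ be the laws of $X_{v(A)}$ and $S_b$ given $y$. Then $w_y=p_yW_b$, where $W_b$ is the ideal channel from $X_{v(A)}$ to $S_b$. By (M2), $\sigma(W_b)\ge e^{-R}$. Lemma 2(a) gives
$$\|w_y-w_{y'}\|\le\|p_y-p_{y'}\|\le O(1)\,\|w_y-w_{y'}\|.$$
For frequent $y$ we have $\|\hat w_y-w_y\|\le2\eta/\tau\le\zeta$. So the posteriors of the centers are $\zeta$-separated points of the $\ell_1$ unit ball in $\mathbb R^q$. By volume, there are at most $(3/\zeta)^q\le m$ of them.

A frequent $y$ has $w_y$ within $5\zeta$ of that of its center, so the two posteriors differ by $O(\zeta)$. The other values have total ideal mass at most $m^2\tau+\eta\le2\zeta$. Let $\bar p_{K(y)}$ be the posterior given only $K(y)$. Jensen's inequality and the triangle inequality give $\mathbb E\|p_y-\bar p_{K(y)}\|=O(\zeta)$.

Let $\Gamma$ redraw $y$ from its ideal law given $K(y)$. By Bayes' rule,
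$$\|WK\Gamma-W\|\le\rho^{-1}\,\mathbb E\|p_y-\bar p_{K(y)}\|=O(\zeta).$$
Lemma 9 gives $\|V_A-WK\|\le2\eta/\rho$, which completes the proof. ∎

Let $a$ and $b$ be children of $A$ and $B$ that face each other. By Lemma 10, their offset is within $f/4$ of
$$d(a,b)-d(a,A)-d(b,B),\tag{8}$$
provided that $e(a)+d(a,b)+e(b)\le R$. Otherwise the offset is still at most (8) plus $f/4$, and it is at least $R-2G-f/4$. We assume nothing about offsets of children that do not face each other.

**Lemma 11.** *Let $A,B$ be proxies of the oracle run.*

*(a) If they face each other and $d(A,B)\le8G$, they pass.*

*(b) If they pass, they face each other and $d(A,B)\le10G$.*

*(c) $\big|\min(\hat d(A,B),2G)-\min(d(A,B),2G)\big|\le f/4$.*

**Proof.** Unless $A$ and $B$ are the same leaf, they have a pair of facing children for which (8) equals $d(A,B)$. We call it an *outer pair*. If the tops differ, choose at each internal top a child in a branch that does not contain the other top. If the tops coincide, choose children in different branches.

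(a) Every tested pair $(A',B)$ is facing, and all its child pairs are outer pairs. Their ideal distances are at most $(J+10)G\le R$. So all its offsets are within $f/4$ of $d(A',B)\ge f$. The same holds for $(A,B')$.

(b) A leaf paired with itself has offset $0$ and fails. Otherwise, the offset of an outer pair is at most $9G$, which forces $d(A,B)\le10G$.

Suppose that the two clades intersect. Then one contains the top of the other, say $w:=v(B)\in\mathcal C(A)$. Descend from $A$ to the last descendant $A'$ whose clade contains $w$, and let $v=v(A')$. Each step moves at least $f$ along the path to $w$, so there are at most $J$ steps. Hence $(A',B)$ is consistent.

One of its offsets is within $f/4$ of $d(v,w)$. Since offsets are at least $f/2$, we have $v\ne w$. Thus $A'$ is not a leaf, and $w$ lies in the same branch at $v$ as some child $a$ of $A'$, with $w\notin\mathcal C(a)$. The paths from $v$ to $v(a)$ and to $w$ share their first edge, so
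$$d(v(a),w)\le d(a,A')+d(v,w)-2f.$$

Choose a child $b$ of $B$ in a branch at $w$ that does not contain $\mathcal C(a)$, or take $b=B$ if $B$ is a leaf. Then $a$ and $b$ face each other. By (8), their offset is at most $d(v,w)-2f+f/4$. Two offsets of $(A',B)$ therefore differ by at least $3f/2$, a contradiction.

(c) The case of a single leaf is immediate. By (b), a passing child pair is facing and has ideal distance at most $12G\le R$. Its offset is thus within $f/4$ of (8), which lies in $[d(A,B)-4G,\ d(A,B)]$. If $d(A,B)\le6G$, an outer pair passes by (a), so $\hat d$ is within $f/4$ of $d$. Otherwise $\hat d\ge2G-f/4$. ∎

**The real run equals the oracle run.** Suppose that the two stores agree at the start of a round. By Lemma 11(b), (M1) forces all members of $U\cup U'$ to face one another.

Under (M2), the comparison in (M3) has error at most $4\varepsilon=f/4$, and the terms $e(\cdot)$ cancel. If the split is $U\,|\,U'$, the true right-hand sum exceeds the true left-hand sum by at least $2f$. For the other two splits, it does not exceed it. So (M3) holds exactly for the split $U\,|\,U'$.

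The real run therefore merges only proper pairs. By Lemma 11(c), its matching rule is exact. There are fewer than $2n^2$ locations, so it does not abort.

**Full proxies stay informative.** Root $T$ as in Definition 1. Call $A$ *full* if $\mathcal C(A)$ is the subtree below $v(A)$ and $A$ is built from all the leaves of that subtree.

**Lemma 12.** *If $A$ is full, then $V_A\succeq\Lambda_{v(A)}$ for some choice of the distributions $r$ in (2). Consequently, $e(A)\le q\log(1/\gamma)$.*

**Proof.** At a leaf, $V_A=I$. Otherwise, let $v=v(A)$. Each child of $A$ uses all the leaves of one branch below $v$. So the children are full proxies for $v_1$ and $v_2$. By induction, the channel $W$ of Lemma 10(c) satisfies $W\succeq\Lambda^\circ$, where
$$\Lambda^\circ(x,\cdot)=(M_1\Lambda_{v_1})(x,\cdot)\otimes(M_2\Lambda_{v_2})(x,\cdot).$$
Since $\Lambda^\circ\succeq(1-s)\Lambda^\circ+s\mathbf 1r$ for any $r$, Definition 1 gives $\sigma(\Lambda^\circ)\ge\gamma$.

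By Lemma 10(c), some post-processing of $V_A$ is within $O(\zeta)$ of $\Lambda^\circ$. For small $c_1$, this distance is at most $s\sqrt\rho\,\gamma^2/2$. Lemma 5 then yields $r_v$ with
$$V_A\succeq(1-s)\Lambda^\circ+s\mathbf 1r_v=\Lambda_v.$$
The distributions $r$ depend on the data, but Definition 1 covers every choice. Hence $\sigma(V_A)\ge\gamma$, which gives the bound on $e(A)$. ∎

**Every vertex is found.** Count the two ends of the root edge as siblings. We claim that if siblings $v,v'$ have heights less than $t$, then after round $t$ the location $\{v,v'\}$ holds two full proxies.

By induction on $t$, the previous store contains a unit $U$ that is either the leaf $v$ or a link of full proxies for the children of $v$. It contains a similar unit $U'$ for $v'$. This pair is proper, and its tops are within distance $4g$ of one another.

Condition (M1) holds by Lemma 11(a). By Lemma 12, the ideal distances are at most $4G$ and the true arms are at most $G-1$. So (M2), (M3) and Step 1 succeed, and Step 2 never rejects. The resulting candidate uses all the leaves available at its location. The winning candidate therefore does too, which proves the claim.

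After $n$ rounds, every vertex of $T$ has a proxy. For two non-adjacent vertices, $\min(d,2G)$ exceeds the length of each edge between them by at least $f$. By Lemma 11(c), the estimated weights preserve these strict inequalities. Hence $T$ is the unique minimum spanning tree.

Each round performs $O(n^4)$ merges and $O(n^6)$ comparisons. Each of these uses a bounded number of empirical laws on alphabets of size polynomial in $m\le k$. Computing $\hat D$ to a small constant accuracy is enough, since that error can be absorbed into $\varepsilon$. The running time is therefore polynomial. ∎

### A.5 Proof for Theorem 7

Let $\chi_v\ge\gamma^2$ be the information about $X_v$ from the leaves below it, with no added noise. For an internal $v$ whose child edges have correlations $\theta_1,\theta_2$, put $z_i=\theta_i^2\chi_{v_i}\ge2c$.

Here $\kappa=0$, and the posterior means $a,b$ from the two branches have symmetric laws. Taking expectations under the product of these laws, (3) gives
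$$\chi_v=\mathbb E\,\frac{(a+b)^2}{1+ab}=\mathbb E\,\frac{a^2+b^2-2a^2b^2}{1-a^2b^2}\le\mathbb E\,[a^2+b^2-a^2b^2]=z_1+z_2-z_1z_2.$$
The inequality reduces to $a^2b^2(1-a^2)(1-b^2)\ge0$. Since $z_1z_2\ge c(z_1+z_2)$, we obtain
$$z_1+z_2\ge(1+c)\chi_v.\tag{9}$$

Now add noise as in (2), with $s=c^2\gamma^2/48$ and arbitrary $r$. Let $\tilde\chi_v$ be the resulting information. We show by induction that $\tilde\chi_v\ge c\chi_v/2$. This is clear at the leaves.

At an internal $v$, put $\tilde z_i=\theta_i^2\tilde\chi_{v_i}$ and $Z=\tilde z_1+\tilde z_2$. By (9) and the induction hypothesis, $Z\ge(1+c)\,c\chi_v/2$.

Let $\tilde a,\tilde b$ be the new posterior means from the two branches. They satisfy $\mathbb E[\tilde a\mid X_v]=\tilde z_1\psi(X_v)$ and $\mathbb E[\tilde b\mid X_v]=\tilde z_2\psi(X_v)$. Under their joint law,
$$\mathbb E[(\tilde a+\tilde b)\psi(X_v)]=Z,\qquad \mathbb E(\tilde a+\tilde b)^2=Z+2\tilde z_1\tilde z_2\le Z+Z^2/2.$$
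By Cauchy–Schwarz, the information before the overwriting at $v$ is at least $Z/(1+Z/2)$. This expression increases with $Z$, and $c\le1/2$, so
$$\frac{Z}{1+Z/2}\ge\frac{1+c}{1+c/2}\cdot\frac{c\chi_v}2\ge\Big(1+\frac c3\Big)\frac{c\chi_v}2.$$
By Lemma 2(b), the overwriting costs at most $8s=c^2\gamma^2/6\le c^2\chi_v/6$. This completes the induction. Thus $\sigma(\Lambda_v)^2\ge c\gamma^2/2$ for every $v$, and Theorem 6 gives the sample bound. ∎
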